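\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Efficient Inference for Multiple Change-points in Piecewise Locally Stationary Time Series with Non-polynomial Parameter Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a piecewise locally stationary autoregression, the parameter curves move smoothly between change-points, at which the curves or one of their derivatives break. Existing joint inference for jumps and kinks requires Gaussian innovations and curves that are exactly polynomial. In this paper, we remove both restrictions and allow breaks in higher derivatives. For piecewise H\"older curves, we consistently estimate the number, locations and orders of the change-points, and construct confidence intervals. The known rates and limit laws are retained when the curves are polynomial. When they are analytic on each segment, a break in the $d$-th derivative, $d\ge1$, is located with an asymptotically normal error of order $(\log T)^{2d-1}/\sqrt T$ in rescaled time. We find the variance in closed form and prove that, for Gaussian innovations, it is the exact local minimax bound. The exact bound for Gevrey curves and the minimax rate for H\"older curves are also obtained.
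\end{abstract}

\section{Introduction}

The dynamics of a time series may drift, break, or do both. Drift is described by the locally stationary processes of Dahlhaus (1997). Breaks superimposed on drift have been studied by Last and Shumway (2008) and Casini and Perron (2024) for the spectrum, and by Wu and Zhou (2024) for the trend. Recently, Ng, Tang, Cheung, Gao, Yau and Dette (2026) treated jumps and kinks together in the time-varying autoregressive (tvAR) model. Their main results, Theorems 4.2--4.5, state that the number and types of the changes can be estimated consistently. A jump is located within $O_p(1)$ observations with a random walk limit, and a kink within $O_p(T^{1/2})$ observations with a normal limit. The innovations are assumed to be Gaussian, and the parameter curves to be polynomials of bounded degree on each segment.

Ng et al.\ (2026) motivate the polynomial assumption by the Weierstrass theorem. However, a kink is located by intersecting the curves on its two sides, so approximation errors enter the estimate at first order. The regression literature gives partial guidance. For polynomial pieces, continuity constraints lead to the root-$T$ rate; see Feder (1975), Chen (2021), and the discussion of higher orders in Yu, Chatterjee and Xu (2022, Section 2.4). For a single break in a derivative of known order $d$, nonparametric theory was developed by M\"uller (1992), Goldenshluger, Tsybakov and Zeevi (2006) and Bengs and Holzmann (2019). Goldenshluger et al.\ (2006) obtained the white noise minimax rates $T^{-(s-d+1)/(2s+1)}$ under smoothness $s$ and $T^{-1/2}(\log T)^{d-1/2}$ under analyticity. Beyond the Lipschitz case, their classes require the signal to be smooth \emph{across} the change-point once the singularity is removed. This excludes the usual situation in which the two segments carry unrelated curves.

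In this paper, we develop a three-step procedure for curves that are only assumed to be smooth on each segment. The innovations may be non-Gaussian, and each change has its own unknown order. We estimate the number and orders consistently, and obtain the random walk limit at jumps. In the model of Ng et al.\ (2026), our kink estimator is root-$T$ normal with a variance no larger than theirs. Outside that model, we determine the best possible accuracy. For example, at a kink of size $\Delta$ between two analytic segments of lengths $\lambda_\pm$,
\begin{equation}\label{intro}
\frac{\sqrt T}{\log T}(\hat r-r)\xrightarrow{d}
N\Big(0,\ \frac{1}{4\Delta'\bI(r)\Delta}\Big\{\frac1{a_-^2\lambda_-}+\frac1{a_+^2\lambda_+}\Big\}\Big),
\end{equation}
where $\bI(r)$ is the local information matrix and $a_\pm$ measure the domains of analyticity. For Gaussian innovations, neither the rate nor the constant can be improved in the local minimax sense. At order $d$ the power of the logarithm is $2d-1$, twice that of Goldenshluger et al.\ (2006). To our knowledge, this rate and its constant are new in regression as well. Goldenshluger et al.\ also remark without proof, after their Definition 2, that one-sided smoothness does not improve on the Lipschitz case in their model. We show that in the tvAR model it does.

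Several ingredients are borrowed. The comparison of one-sided fits goes back at least to M\"uller (1992), and the one-step correction of a discretized preliminary estimate is Le Cam's device. Our treatment of jumps follows Yau and Zhao (2016), Ng, Pan and Yau (2022) and Ng et al.\ (2026). Legendre expansions for analytic regression on an interval were used by Artiles and Levit (2003).

Section 2 collects background material. Section 3 describes the problem and the procedure, and Section 4 states the results. Section 5 concludes, and the proofs are in Section 6.

\section{Background on tvAR Models and Polynomial Approximation}

\subsection{Time-varying Autoregressive Models}

We observe $X_1,\dots,X_T$ from
\begin{equation}\label{model}
X_t=\phi(t/T)'Z_t+\sigma(t/T)\epsilon_t,\qquad Z_t=(X_{t-1},\dots,X_{t-p})'.
\end{equation}
Here $p$ is an upper bound for the autoregressive order. Write $\theta=(\phi',\sigma)'$, $\theta_t=(\phi_t',\sigma_t)'=\theta(t/T)$ and $\bX_t=(X_t,Z_t')'$.

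Let $\Theta$ be the set of $\vartheta=(\phi',\sigma)'$ such that $\sigma>0$ and $1-\sum_i\phi_iz^i\neq0$ for $|z|\le1$. For $\vartheta\in\Theta$, put
\[
\ell_t(\vartheta)=-\log\sigma-(X_t-\phi'Z_t)^2/(2\sigma^2).
\]
Let $\Sigma(\vartheta)$ and $\Gamma(\vartheta)$ be the covariance matrices of $\bX_t$ and $Z_t$ in the stationary model with parameter $\vartheta$, and let $G(\vartheta)$ be the first column of $\Sigma(\vartheta)$. The map $G$ is a smooth bijection from $\Theta$ onto the open set of vectors with a positive definite Toeplitz matrix. Its inverse is given by the Yule--Walker equations and is also smooth. The local information matrix is
\[
\bI(u)=\sigma(u)^{-2}\operatorname{diag}\{\Gamma(\theta(u)),\,w\},\qquad w=4/(\E\epsilon_1^4-1).
\]
For Gaussian innovations, $w=2$ and $\bI(u)$ is the Fisher information.

\subsection{Polynomial Approximation}

For a scalar or vector polynomial $P$ of degree at most $q$, and an interval $B$ of length $\lambda$,
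\begin{equation}\label{markov}
\sup_B|P'|\le\frac{2q^2}{\lambda}\sup_B|P|,\qquad \sup_B|P|^2\le\frac{(q+1)^2}{\lambda}\int_B|P|^2 .
\end{equation}
The first bound is Markov's inequality, and the second follows from the Legendre expansion. By Taylor's formula and the first bound,
\begin{equation}\label{extend}
\sup_{\operatorname{dist}(u,B)\le\delta}|P(u)|\le \exp(2q^2\delta/\lambda)\sup_B|P|.
\end{equation}
Suppose that a function $g$ admits polynomials $P_q$ of degree at most $q$ with
\begin{equation}\label{approx}
\sup_B|g-P_q|\le L\exp(-aq^\gamma),\qquad q=0,1,\dots,
\end{equation}
where $a,\gamma>0$. Applying \eqref{markov} to $P_{l+1}-P_l$ and summing over $l\geq q$ shows that $g$ is infinitely differentiable and that, for each fixed $j$ and all $q\ge1$,
\begin{equation}\label{simul}
\sup_B|g^{(j)}-P_q^{(j)}|\le Cq^{2j+1}\exp(-aq^\gamma).
\end{equation}
By Bernstein's theorem (DeVore and Lorentz, 1993), \eqref{approx} holds with $\gamma=1$ and some $L$ if $g$ is bounded and analytic in the ellipse whose foci are the ends of $B$ and whose semi-axes sum to $e^a\lambda/2$. Thus every function analytic near $B$ is covered. Gevrey functions correspond to $\gamma<1$.

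\section{Multiple Change-point Estimation for Piecewise Smooth tvAR Models}

\subsection{Problem Settings}

Let $0=r_0<r_1<\dots<r_{m+1}=1$, $\lambda_k=r_k-r_{k-1}$ and $\tau_k=\lfloor Tr_k\rfloor$. On the $k$-th segment $(r_{k-1},r_k]$, the curve $\theta$ agrees with a function that is smooth on the closed segment. The \emph{order} and \emph{size} of the $k$-th change are
\[
d_k=\min\{j\ge0:\theta^{(j)}(r_k+)\ne\theta^{(j)}(r_k-)\},\qquad
\Delta_k=\theta^{(d_k)}(r_k+)-\theta^{(d_k)}(r_k-).
\]
Jumps have order $0$ and kinks have order $1$. Nothing links the derivatives of order above $d_k$ on the two sides. We assume that $d_k\le D$ for a given integer $D\ge1$; Remark \ref{rem:D} removes this bound for analytic curves.

The procedure uses two constants $0<\beta_0<\beta$, and we put $n=\lceil T^{1-\beta}\rceil$ and $b=n/T$. An estimate may be given any value on the event that its defining formula is not meaningful.

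\subsection{First Step: Scanning for the Number and Orders of Change-points}

Let $Y_t=X_t\bX_t$. For $n+p\le\tau\le T-n$, fit two polynomials of degree $D$ in $u=t/T$ to $Y_t$ by least squares, one on $\tau-n<t\le\tau$ and one on $\tau<t\le\tau+n$. Let $\mathcal D_j(\tau)$ be the Euclidean distance between their $j$-th derivatives at $\tau/T$, and put
\[
E_j=\{\tau:\mathcal D_j(\tau)>1/\log T\},\qquad j=0,\dots,D.
\]
Split $\bigcup_jE_j$ into clusters at every gap longer than $2n$. Let $\hat m$ be the number of clusters, and let $\hat d_k$ be the least $j$ such that $E_j$ meets the $k$-th cluster. Let $\tilde\tau_k$ be a multiple of $n$ nearest to the first point of that cluster. Finally, put $\tilde\tau_0=0$, $\tilde\tau_{\hat m+1}=T$ and
\[
S_k=\{t:\tilde\tau_{k-1}+3n\le t\le\tilde\tau_k-3n\}.
\]

\subsection{Second Step: Preliminary Curves and Selection of Degrees}

Let $N=\lceil T^{2/3}\rceil$. For $t\in S=\bigcup_kS_k$, define
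\[
\tilde\theta_t=(\tilde\phi_t',\tilde\sigma_t)'=G^{-1}\Big(\frac1N\sum_{j=1}^NY_{t-j}\Big),\qquad
\tilde\epsilon_t=\frac{X_t-\tilde\phi_t'Z_t}{\tilde\sigma_t},\qquad
R_t=\frac{\tilde\sigma_t(1+\tilde\epsilon_t^2)}2 .
\]
The estimate $\tilde\theta_t$ uses only the past. The variable $R_t$ serves as an observation of $\sigma_t$, with a bias that is quadratic in $\tilde\theta_t-\theta_t$. Put $\hat w=4/(|S|^{-1}\sum_{t\in S}\tilde\epsilon_t^4-1)$.

The last step needs a degree $q_{k,i}\ge-1$ for coordinate $i$ of $\theta$ on segment $k$, where degree $-1$ stands for the zero polynomial. The degrees may be prescribed, or selected by the following rule. Fix an integer $q_{\max}$ and a sequence $\bar q_T\to\infty$. Take the least $q\in\{-1,\dots,q_{\max}\}$ with
\begin{equation}\label{select}
\min_{\deg P\le q}\ |S_k|^{-1}\sum_{t\in S_k}\{\tilde\theta_{t,i}-P(t/T)\}^2\le 1/\log T,
\end{equation}
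and take $\bar q_T$ if there is none.

\subsection{Third Step: Final Estimates and Confidence Intervals}

\subsubsection{Inference for a Jump}

If $\hat d_k=0$, put $\hat\vartheta_\pm=\tilde\theta_{\tilde\tau_k\pm3n}$ and
\[
\hat\tau_k=\argmax_{|\tau-\tilde\tau_k|\le2n}\ \sum_{t=\tilde\tau_k-2n+1}^{\tau}\{\ell_t(\hat\vartheta_-)-\ell_t(\hat\vartheta_+)\}.
\]
For distinct $\vartheta_\pm\in\Theta$ and a standardized law $F$, let $X^*$ be the autoregression with innovation law $F$ that is stationary with parameter $\vartheta_-$ for $t\le0$ and has parameter $\vartheta_+$ for $t\ge1$. With $\ell_t$ computed from $X^*$, define
\[
W_0=0,\qquad W_j-W_{j-1}=\ell_j(\vartheta_-)-\ell_j(\vartheta_+),\quad j\in\mathbb Z .
\]
Let $\Pi(\vartheta_-,\vartheta_+,F)$ be the law of the smallest maximizer of $W$.

Let $\hat F$ be the empirical law of the $\tilde\epsilon_t$, standardized to mean $0$ and variance $1$. The bootstrap law is $\hat\Pi=\Pi(\hat\vartheta_-,\hat\vartheta_+,\hat F)$. Let $\hat l$ be the largest integer with $\hat\Pi\{j<\hat l\}\le\alpha/2$, and $\hat u$ the smallest with $\hat\Pi\{j>\hat u\}\le\alpha/2$. The interval for $\tau_k$ is $[\hat\tau_k-\hat u,\hat\tau_k-\hat l]$.

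\subsubsection{Inference for a Kink or a Higher-order Change}

Suppose that $d=\hat d_k\ge1$. Choose a window radius $h\le1$ and put
\[
\mathcal W=\{t\in S_k\cup S_{k+1}:|t-\tilde\tau_k|\le Th-2n\}.
\]
The choice $h=1$ uses both segments in full. Let $V$ be the space of pairs $f=(f_-,f_+)$ of $\mathbb R^{p+1}$-valued polynomials whose $i$-th coordinates have degrees at most $q_{k,i}$ and $q_{k+1,i}$, respectively. Write $f_t=(f_t^{\phi\prime},f_t^\sigma)'$ for $f_-(t/T)$ on the left segment and for $f_+(t/T)$ on the right segment. Define
\[
[f]_j(v)=f_+^{(j)}(v)-f_-^{(j)}(v),\qquad
Q(f)=\frac1T\sum_{t\in\mathcal W}\frac{(X_t-Z_t'f_t^\phi)^2+\hat w(R_t-f^\sigma_t)^2}{\tilde\sigma_t^2}.
\]
The estimate of $r_k$ is the point at which the two pieces can best be joined:
\begin{equation}\label{rhat}
\hat r_k=\argmin_{|v-\tilde\tau_k/T|\le2b}\ \min\{Q(f):f\in V,\ [f]_j(v)=0\text{ for }0\le j<d\}.
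\end{equation}
The inner problem is linear least squares, so only a one-dimensional search is needed.

Let $\hat f$ minimize $Q$ over $V$ without constraints, and put $\hat\Delta_k=[\hat f]_d(\hat r_k)$. Denote the quadratic part of $Q$ by
$\|f\|_T^2=T^{-1}\sum_{t\in\mathcal W}\tilde\sigma_t^{-2}\{(Z_t'f_t^\phi)^2+\hat w(f_t^\sigma)^2\}$, and put
\[
\hat\cI_k=\min\{\|f\|_T^2:f\in V,\ [f]_j(\hat r_k)=\hat\Delta_k1_{\{j=d-1\}}\text{ for }0\le j<d\}.
\]
With $z_{\alpha/2}$ the upper $\alpha/2$ standard normal quantile, the interval for $r_k$ is
\begin{equation}\label{ci}
\hat r_k\pm z_{\alpha/2}(T\hat\cI_k)^{-1/2}.
\end{equation}

\section{Asymptotic Properties}

We work under the following assumptions.

\begin{assumption}\label{a1}
The $\epsilon_t$ are independent with a common law $F$. This law has a Lebesgue density, mean $0$, variance $1$, and a finite absolute moment of order $2\nu$ for some $\nu\ge4$. The initial vector $Z_1$ is centred and independent of $(\epsilon_t)_{t\ge1}$, and $\E|Z_1|^{2\nu}$ is bounded by a constant.
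\end{assumption}

\begin{assumption}\label{a2}
For some $s>D$ and $L\ge1$, the curve $\theta$ belongs to the class $\cH(s,L)$ defined as follows.
\begin{itemize}
\item[(a)] For all $k$, $\lambda_k\ge1/L$, $d_k\le D$ and $|\Delta_k|\ge1/L$.
\item[(b)] For all $u$, $\sigma(u)\ge1/L$ and $1-\sum_i\phi_i(u)z^i\ne0$ for $|z|\le1+1/L$.
\item[(c)] On each segment, the derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. The last of them is H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a3}
We have $0<\beta_0<\beta<1/(2D+1+2/\nu)$ and $T^{-\beta_0}\le h\le1$. All degrees $q_{k,i}$ are at most $\exp(\sqrt{\log T})$.
\end{assumption}

The values $\beta=1/(2D+2)$ and $\beta_0=1/(2D+3)$ are always admissible. For $\gamma>0$ and a positive sequence $a=(a_k)$, let $\cA(a,\gamma,L)$ consist of those $\theta\in\cH(D+1,L)$ that satisfy \eqref{approx}, with constants $(a_k,\gamma,L)$, on the $k$-th segment for every $k$. The Gaussian piecewise polynomial models of Ng et al.\ (2026) satisfy Assumption \ref{a1}, and belong to $\cA(a,\gamma,L)$ with $D=1$ for any $(a,\gamma)$ and sufficiently large $L$.

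Below, $C$ and $c$ denote positive constants that do not depend on $T$, on $h$, on the degrees, or on the member of the class considered. The first result concerns the number and orders of the changes.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, with probability at least $1-CT^{-c}$,
\[
\hat m=m,\qquad \hat d_k=d_k,\qquad |\tilde\tau_k-Tr_k|\le3n/2\quad(k=1,\dots,m).
\]
\end{theorem}

At a jump, nothing is lost by leaving the curves unspecified.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold for a fixed $\theta$, and let $d_k=0$. Then
\[
\hat\tau_k-\tau_k\xrightarrow{d}\Pi(\theta(r_k-),\theta(r_k+),F),\qquad
\liminf_{T\to\infty}\PP(\hat\tau_k-\hat u\le\tau_k\le\hat\tau_k-\hat l)\ge1-\alpha .
\]
\end{theorem}

The coverage is stated as an inequality because the limit law is discrete.

Now let $d=d_k\ge1$. Put $B_-=(r_k-\min(h,\lambda_k),r_k]$, $B_+=(r_k,r_k+\min(h,\lambda_{k+1})]$ and $B=B_-\cup B_+$. Regard $f\in V$ as the function equal to $f_\pm$ on $B_\pm$, with norm $\|f\|^2=\int_Bf(u)'\bI(u)f(u)\,du$. The information on $r_k$ and the approximation error are
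\begin{align*}
\cI_k&=\min\{\|f\|^2:f\in V,\ [f]_j(r_k)=\Delta_k1_{\{j=d-1\}}\text{ for }0\le j<d\},\\
e_k&=\min\{\textstyle\sup_B|\theta-f|:f\in V,\ [f]_j(r_k)=0\text{ for }0\le j<d\}.
\end{align*}
One normal approximation covers fixed and growing degrees, and local and global windows.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a3} hold with non-random degrees, and let $d_k\ge1$. Suppose that $e_k\sqrt{Th}\le\log T$, and that $\max(q_{k,i},q_{k+1,i})\ge d_k$ whenever $\Delta_{k,i}\neq0$. Then
\[
\sup_x\big|\PP\{(T\hat\cI_k)^{1/2}(\hat r_k-r_k)\le x\}-\Phi(x)\big|\le C\big(e_k\sqrt{Th}+T^{-c}\big).
\]
The same bound holds with $\cI_k$ in place of $\hat\cI_k$. Moreover, $(T\cI_k)^{1/2}(\hat r_k-r_k)=O_p(1+e_k\sqrt{Th})$, uniformly over all models satisfying these conditions.
\end{theorem}

To state the main result, define
\begin{equation}\label{omega}
\omega_{k,T}^2=\frac{K_T^{2d-1}}{\kappa_d\,T\,\Delta_k'\bI(r_k)\Delta_k},\qquad
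K_T=\sum_{i=k}^{k+1}\frac1{\lambda_i}\Big(\frac{\log T}{2a_i}\Big)^{2/\gamma},\qquad
\kappa_d=(2d-1)\Big\{\frac{(2d-2)!}{(d-1)!}\Big\}^2 .
\end{equation}

\begin{theorem}\label{t4}
Let Assumptions \ref{a1} and \ref{a3} hold, and let $d=d_k\ge1$.
\begin{itemize}
\item[(a)] Let $\theta\in\cA(a,\gamma,L)$ be fixed and $h=1$. Select the degrees by \eqref{select}, with $\bar q_T^{\,\gamma}/\log T\to\infty$. Then the coverage of \eqref{ci} tends to $1-\alpha$.

Call a coordinate curve simple on a segment if it is a polynomial of degree at most $q_{\max}$ there. The degrees of simple curves are selected consistently. If some coordinate with $\Delta_{k,i}\ne0$ is simple on both sides of $r_k$, then $\hat r_k-r_k=O_p(T^{-1/2})$. If all coordinates are simple on both sides, then $\sqrt T(\hat r_k-r_k)\xrightarrow{d}N(0,1/\cI_k)$, where $\cI_k$ is computed from the true degrees.

\item[(b)] Let $h=1$ and $q_{l,i}=\lceil\{(\log T+\sqrt{\log T})/(2a_l)\}^{1/\gamma}\rceil$ for all $l$ and $i$. Then, uniformly over $\cA(a,\gamma,L)$,
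\[
(\hat r_k-r_k)/\omega_{k,T}\xrightarrow{d}N(0,1),
\]
and the coverage of \eqref{ci} tends to $1-\alpha$.

\item[(c)] Let $1/(2s+1)<\beta_0$, and let all degrees equal $\lceil s\rceil-1$. If $h=T^{-1/(2s+1)}$, then $\hat r_k-r_k=O_p(T^{-(s-d+1)/(2s+1)})$. If $h=o(T^{-1/(2s+1)})$, then the coverage of \eqref{ci} tends to $1-\alpha$. Both statements hold uniformly over $\cH(s,L)$.
\end{itemize}
\end{theorem}

In part (a), the single choice $\bar q_T=\lceil\log T\log\log T\rceil$ is valid for all piecewise analytic curves. Part (b) with $d=\gamma=1$ is \eqref{intro}. The condition in part (c) can be met for every $s>D+1/\nu$.

The final result shows that (b) is optimal in its constant and (c) in its rate. For $\theta^\circ\in\cA(a,\gamma,L)$ and $\eta>0$, let $\mathcal N_\eta(\theta^\circ)$ consist of the $\theta\in\cA(a,\gamma,3L)$ that have the same number and orders of changes as $\theta^\circ$, and for which $\sup_u|\theta(u)-\theta^\circ(u)|$ and all $|r_j-r_j^\circ|$ and $|\Delta_j-\Delta_j^\circ|$ are at most $\eta$.

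\begin{theorem}\label{t5}
Let Assumption \ref{a1} hold with Gaussian innovations, and let the law of $Z_1$ not depend on $\theta$. Let $\check r_T$ be any sequence of estimators.
\begin{itemize}
\item[(a)] For every $\theta^\circ\in\cA(a,\gamma,L)$ with $d_k\ge1$, and all $\eta,z>0$,
\[
\limsup_{T\to\infty}\ \inf_{\theta\in\mathcal N_\eta(\theta^\circ)}\PP_\theta\{|\check r_T-r_k|\le z\,\omega_{k,T}(\theta)\}\le2\Phi(z)-1 .
\]
The estimator of Theorem \ref{t4}(b) attains equality for every $z$.
\item[(b)] Let $1\le d\le D<s$, and let $L$ be sufficiently large. For some $c>0$,
\[
\liminf_{T\to\infty}\ \sup_{\theta\in\cH(s,L):\,m=1,\,d_1=d}\PP_\theta\{|\check r_T-r_1|\ge cT^{-(s-d+1)/(2s+1)}\}\ge1/4 .
\]
\end{itemize}
\end{theorem}

Part (a) applies even when $\theta^\circ$ is piecewise polynomial. Since $\sqrt T\omega_{k,T}\to\infty$, no estimator of a kink is root-$T$ consistent uniformly over any such neighbourhood of a polynomial model.

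\begin{remark}
Let $d=1$, with Gaussian innovations and polynomial curves. Consider the two-segment parametric model with pieces in $V$ joined continuously at $r_k$. The derivative of the curve in $r_k$ is an element of $V$ with $[f]_0(r_k)=-\Delta_k$. The derivatives in the other parameters span $\{f\in V:[f]_0(r_k)=0\}$. Hence $\cI_k$ is the efficient Fisher information for $r_k$. Ng et al.\ (2026) use maximum likelihood with a common degree for the coordinates of each segment. Their space contains the one in Theorem \ref{t4}(a), so their asymptotic variance is at least $1/\cI_k$.
\end{remark}

\begin{remark}\label{rem:D}
For analytic pieces, every change has a finite order, and no bound on it need be known. By Cauchy's estimates, a fixed stable model with $\inf\sigma>0$ and pieces analytic near the closed segments belongs to $\cH(l+1,l^{2l})$, with $D=l$, for all large $l$. Take $\beta=1/(2l+2)$, and let $l=l_T\to\infty$ so slowly that the error bound of Theorem \ref{t1} for this class tends to zero. The sequence $l_T$ does not depend on $\theta$, and the first step with $D=l_T$ finds $m$ and all $d_k$ consistently. The procedure can then be run again with $D=\max(1,\max_k\hat d_k)$.
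\end{remark}

\section{Conclusion}

Inference on the number, types and locations of change-points in a piecewise tvAR model does not require polynomial curves or Gaussian innovations, and extends to changes of higher order. Dropping the polynomial assumption costs nothing at jumps. At all other changes, its exact cost over analytic and Gevrey classes is given by \eqref{omega}.

The autoregressive order and the number of changes are bounded throughout, and the sizes of the changes are bounded away from zero. The lower bounds are for Gaussian innovations. The optimal choices in Theorem \ref{t4}(b) and (c) use the smoothness parameters, whereas the interval in (a) needs no such knowledge for analytic curves. The tuning constants are chosen for asymptotic purposes, and we have not studied their finite-sample performance.

\section{Supplementary Material}

Throughout, $T$ is sufficiently large, and $T^{o(1)}$ denotes a non-random factor of that order, uniformly over the models and tuning parameters considered. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-CT^{-c}$. A random quantity is \emph{negligible} if it is at most $CT^{-c}$ in norm w.h.p. It is \emph{moderate} if, for each $\eta>0$, it is at most $T^\eta$ in norm w.h.p.

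A quantity whose norm has mean at most $T^{o(1)}$ is moderate. The product of a negligible and a moderate quantity is negligible, and so is a sum of $T^{o(1)}$ uniformly negligible terms. We put $s_0=\min(1,s-D)$ and let $\mathcal F_t$ be generated by $Z_1,\epsilon_1,\dots,\epsilon_t$.

\subsection{Proofs for the First Two Steps and for Jumps}

The first lemma uses the coupling argument of Wu (2005).

\begin{lemma}\label{l1}
We have $\sup_t\|\bX_t\|_{L^{2\nu}}\le C$. Let $\xi_t$ be a given entry of $\bX_t$ or $\bX_t\bX_t'$, and let $\bar\xi_t$ be its mean in the stationary model with parameter $\theta_t$. For non-random weights $v_t$,
\[
\Big\|\max_{j\le T}\Big|\sum_{t\le j}v_t(\xi_t-\bar\xi_t)\Big|\Big\|_{L^\nu}\le C\Big(\sum_tv_t^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\bX_t=A_t\bX_{t-1}+\sigma_t\epsilon_t(1,0,\dots,0)'$, where $A_t$ is the companion matrix and $\bX_0=(Z_1',0)'$. The values of $\theta$ lie in a compact subset of $\Theta$ that depends only on $p$ and $L$. Hence $\|A_t^l\|\le1/4$ for some fixed $l$ and all $t$. Since $\theta$ is Lipschitz on segments, a product of $l$ consecutive matrices within a segment has norm at most $1/2$. There are at most $L$ changes, so $\|A_t\cdots A_{t-j+1}\|\le C\rho^j$ for some $\rho<1$. This gives the moment bound.

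Replace $\epsilon_{t-j}$, or $Z_1$ if $j=t$, by an independent copy. This changes $\bX_t$ by at most $C\rho^j$ in $L^{2\nu}$, and $\xi_t$ by at most $C\rho^j$ in $L^\nu$. Thus $\E(\xi_t|\mathcal F_{t-j})-\E(\xi_t|\mathcal F_{t-j-1})$ has $L^\nu$ norm at most $C\rho^j$, where $\mathcal F_i$ is trivial for $i<0$. For fixed $j$, these are martingale differences in $t$. The inequalities of Doob, Burkholder and Minkowski, followed by summation over $j$, prove the claim with $\E\xi_t$ in place of $\bar\xi_t$.

Finally, $\E\bX_t=0$, and $M_t=\E\bX_t\bX_t'-\Sigma(\theta_t)$ satisfies
\[
M_t=A_t\{M_{t-1}+\Sigma(\theta_{t-1})-\Sigma(\theta_t)\}A_t',\qquad t\ge2.
\]
The total variation of $\Sigma(\theta_t)$ is bounded, so $\sum_t\|M_t\|\le C$. Changing the centring therefore costs at most $C\max_t|v_t|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
Let $\mu=G\circ\theta$. At $r_k$, its derivatives of order below $d_k$ are continuous, and its $d_k$-th derivative jumps by at least $c$ in norm. For $d_k=0$, this holds because $G^{-1}$ is Lipschitz on compact sets. For $d_k\ge1$, the chain rule shows that the jump is the invertible Jacobian of $G$ applied to $\Delta_k$.

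Each fitted $j$-th derivative has the form $n^{-1}b^{-j}\sum_tP((t-\tau)/n)Y_t$. Here $P$ has degree at most $D$ and bounded coefficients, since the normalized design matrices converge to nonsingular limits. Cover $\{1,\dots,T\}$ by at most $C/b$ blocks of length at most $3n$, so that every window lies in a block. By summation by parts and Lemma \ref{l1} on each block, the contribution of $Y_t-\mu(t/T)$, maximized over $\tau$ and $j$, has $L^\nu$ norm at most
\[
Cb^{-D-1/\nu}n^{-1/2}\le CT^{-1/2+\beta(D+1/2+1/\nu)}.
\]
It is negligible by Assumption \ref{a3}.

Suppose that $[\tau-n,\tau+n]$ contains no $Tr_k$ with $d_k\le j$. Then $\mu^{(j)}$ is $s_0$-H\"older on the corresponding interval, so $\mu$ is within $Cb^{j+s_0}$ of a single polynomial of degree $j$. Both fits reproduce this polynomial. Hence $\mu$ contributes at most $Cb^{s_0}$ to $\mathcal D_j(\tau)$. At $\tau=\tau_k$ and $j=d_k$, the same expansion on each side separately shows that $\mu$ contributes at least $c-Cb^{s_0}$.

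Thus, w.h.p., $\tau_k\in E_{d_k}$ for all $k$, and every point of $E_j$ is within $n$ of some $Tr_k$ with $d_k\le j$. The points $Tr_k$ are at least $T/L$ apart, so there is exactly one cluster for each change, and $\hat d_k=d_k$. Rounding adds at most $n/2$ to the location error.
\end{proof}

On the event of Theorem \ref{t1}, $(\tilde\tau_1,\dots,\tilde\tau_m)$ is one of at most $4^L$ non-random vectors. From now on we run the second and third steps with one such vector fixed, so that $S_k$ and $\mathcal W$ are non-random. A statement that holds w.h.p.\ for each vector also holds w.h.p.\ for the random vector, by a union bound. The limit laws will come from variables that do not depend on the vector.

\begin{lemma}\label{l2}
After modification on an event of probability at most $CT^{-c}$, the estimates $\tilde\theta_t$, $t\in S$, are $\mathcal F_{t-1}$-measurable and satisfy
\[
|\tilde\theta_t-\theta_t|\le CT^{-1/24},\qquad \|\tilde\theta_t-\theta_t\|_{L^4}\le CT^{-1/3}.
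\]
Moreover, $\hat w-w$ is negligible. In probability, $\hat F$ converges to $F$ weakly and in fourth moment.
\end{lemma}

\begin{proof}
Since $N=o(n)$, the average $\bar Y_t=N^{-1}\sum_{j\le N}Y_{t-j}$ involves only the segment containing $t$. Lemma \ref{l1} gives $\|\bar Y_t-G(\theta_t)\|_{L^4}\le C(N^{-1/2}+N/T)\le CT^{-1/3}$. Replace $\tilde\theta_t$ by $\theta_t$ whenever $|\bar Y_t-G(\theta_t)|>T^{-1/24}$. The probability that this happens for some $t$ is at most $CT\cdot T^{-4/3}T^{1/6}=CT^{-1/6}$. Smoothness of $G^{-1}$ gives the two bounds.

It follows that $|\tilde\epsilon_t-\epsilon_t|\le CT^{-1/24}(|\epsilon_t|+|Z_t|)$. The remaining claims follow from this, the law of large numbers, and Chebyshev's inequality for the average of $\epsilon_t^4$.
\end{proof}

We use the modified estimates in all that follows.

\begin{proof}[\bf Proof of Theorem \ref{t2}]
Let $\vartheta_\pm=\theta(r_k\pm)$. By Lemma \ref{l2}, $\hat\vartheta_\pm\to\vartheta_\pm$ in probability. Write $\ell_t(\vartheta_-)-\ell_t(\vartheta_+)=g(\vartheta_-,\vartheta_+,\bX_t\bX_t')$, where $g$ is continuous and is affine in its last argument. In a stationary model, the mean of $\ell_t$ depends only on second moments and is uniquely maximized at the true parameter. Hence
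\[
g(\vartheta_-,\vartheta_+,\Sigma(\vartheta_+))<0<g(\vartheta_-,\vartheta_+,\Sigma(\vartheta_-)).
\]
Apply Lemma \ref{l1} on the ranges $2^iM\le j<2^{i+1}M$ and sum over $i$. For fixed $\eta>0$, this gives
\[
\PP\Big(\max_{M\le j\le4n}\Big|\frac1j\sum_{t=\tau_k+1}^{\tau_k+j}\bX_t\bX_t'-\Sigma(\vartheta_+)\Big|>\eta\Big)\le\frac C{\eta^2M},
\]
and likewise on the left. For small $\eta$, these bounds show that the criterion at every admissible $\tau_k+j$ with $|j|\ge M$ is below its value at $\tau_k$, with probability at least $1-C/M-o(1)$. Thus $\hat\tau_k-\tau_k$ is tight.

The moving average coefficients of $X_{\tau_k+t}$ converge to those of $X_t^*$ and are dominated geometrically. So the criterion, centred at $\tau_k$, converges to $W$ in finite-dimensional distributions. For $i<j$, $W_j-W_i$ is the logarithm of the ratio of two different conditional Gaussian densities. It is therefore a nonzero polynomial in $(X^*_{i+1-p},\dots,X^*_j)$. This vector has a density, so $W$ has no ties almost surely. Tightness and the continuous mapping theorem give convergence to $\Pi=\Pi(\vartheta_-,\vartheta_+,F)$.

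The proof of Lemma \ref{l1} applies to $X^*$ with $\nu=2$, and then uses only a bound on the fourth moment. Consequently, the preceding argument shows that $\Pi(\vartheta_{-,i},\vartheta_{+,i},F_i)\to\Pi$ whenever $\vartheta_{\pm,i}\to\vartheta_\pm$ and the standardized laws $F_i$ converge weakly to $F$ with bounded fourth moments. On $\mathbb Z$, weak convergence is convergence in total variation. By Lemma \ref{l2} and passage to subsequences, $\hat\Pi\to\Pi$ in total variation, in probability.

If $\hat\tau_k-\tau_k<\hat l$, then $\hat\Pi\{j\le\hat\tau_k-\tau_k\}\le\alpha/2$. For each $\eta>0$, this event has probability at most
\[
\PP\big(\Pi\{j\le\hat\tau_k-\tau_k\}\le\alpha/2+\eta\big)+o(1)\le\alpha/2+\eta+o(1).
\]
The upper tail is treated in the same way.
\end{proof}

\subsection{Proof of the Normal Approximation}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
We drop the index $k$. The space $V$ has dimension $T^{o(1)}$. The lengths of $B_\pm$ lie in $[h/L,h]$, the eigenvalues of $\bI(u)$ lie in $[c,C]$, and $b/h\le CT^{-c}$. By \eqref{markov} and \eqref{extend}, for fixed $j$,
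\begin{equation}\label{sup}
|f_\pm^{(j)}(u)|\le T^{o(1)}h^{-j-1/2}\|f\|\qquad\text{if }f\in V\text{ and }\operatorname{dist}(u,B_\pm)\le4b.
\end{equation}
The search interval in \eqref{rhat} contains $[r-b/2,r+b/2]$ and lies in $[r-4b,r+4b]$. All bounds involving $v$ are uniform on the latter interval.

\medskip\noindent\emph{Step 1: the approximating pair.}
Let $f^\circ$ attain the minimum $e$, and put $h_0=T^{-\beta_0}$. On each interval of length $h_0$ adjacent to $r$, $f^\circ_\pm$ is within $e+Ch_0^{d+s_0}$ of the one-sided Taylor polynomial of $\theta$ of degree $d$ at $r$. Apply \eqref{markov} and \eqref{extend} to the difference. Since $e\le(Th_0)^{-1/2}\log T$ and $\beta_0(2d+1)<1$,
\begin{equation}\label{dth}
|[f^\circ]_d(v)-\Delta|\le T^{o(1)}(eh_0^{-d}+h_0^{s_0})\le CT^{-c}.
\end{equation}

\medskip\noindent\emph{Step 2: the empirical norm.}
We claim that
\begin{equation}\label{gram}
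\sup_{f\in V,\ \|f\|=1}\big|\|f\|_T^2-1\big|\quad\text{is negligible.}
\end{equation}
By Lemma \ref{l2}, replacing $\tilde\sigma_t$ and $\hat w$ by $\sigma_t$ and $w$ causes a negligible relative error. Now take two elements of an orthonormal basis of $V$ and consider their empirical inner product. By Lemma \ref{l1} and \eqref{sup}, replacing $Z_tZ_t'$ by $\Gamma(\theta_t)$ costs $T^{o(1)}(Th)^{-1/2}$ in $L^2$. Extending the sum from $\mathcal W$ to all $t$ with $t/T\in B$ adds $O(n)$ terms and costs $T^{o(1)}b/h$. Replacing the sum by the integral costs $T^{o(1)}/(Th)$. There are $T^{o(1)}$ pairs of basis elements, so \eqref{gram} follows.

\medskip\noindent\emph{Step 3: the unconstrained fit.}
Define
\[
U_t=\sigma_t^{-1}\big(Z_t'\epsilon_t,\ w(\epsilon_t^2-1)/2\big)',\qquad
M(g)=T^{-1/2}\sum_{t/T\in B}g_t'U_t .
\]
Let $\zeta\in V$ satisfy $\langle g,\zeta\rangle=M(g)$ for all $g\in V$. The $U_t$ are martingale differences, so $\E\|\zeta\|^2\le T^{o(1)}$ by \eqref{sup}.

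With $o_t=(\phi_t-\tilde\phi_t)'Z_t$, direct expansion gives
\[
R_t-\sigma_t=\frac{\sigma_t^2(\epsilon_t^2-1)+2\sigma_t\epsilon_to_t}{2\tilde\sigma_t}+\frac{(\tilde\sigma_t-\sigma_t)^2+o_t^2}{2\tilde\sigma_t}.
\]
By Lemma \ref{l2}, therefore,
\[
\tilde\sigma_t^{-2}\big(Z_t'\sigma_t\epsilon_t,\ w(R_t-\sigma_t)\big)'=U_t+U_{1t}+U_{2t},
\]
where the $U_{1t}$ are martingale differences with $\|U_{1t}\|_{L^2}\le CT^{-1/24}$, and $\E|U_{2t}|\le CT^{-2/3}$.

Let $\|g\|=1$. By \eqref{sup}, $T^{-1/2}\sum_{\mathcal W}g_t'U_{1t}$ has $L^2$ norm at most $T^{-1/24+o(1)}$, and $T^{-1/2}\sum_{\mathcal W}g_t'U_{2t}$ has $L^1$ norm at most $T^{-1/6+o(1)}$. The terms of $M(g)$ outside $\mathcal W$ contribute at most $T^{o(1)}(b/h)^{1/2}$ in $L^2$. Replacing $w$ by $\hat w$ adds a negligible multiple of a moderate quantity.

Apply these bounds to an orthonormal basis. The normal equations for $\hat f$ become
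\[
\sqrt T\langle g,\hat f-f^\circ\rangle_T=\langle g,\zeta+\zeta_0\rangle+\sqrt T\langle g,\theta-f^\circ\rangle_T,\qquad g\in V,
\]
with $\zeta_0$ negligible. Let $\zeta_1$ be the $\langle\cdot,\cdot\rangle_T$-projection of $\sqrt T(\theta-f^\circ)$ on $V$. By Lemma \ref{l1}, $T^{-1}\sum_{\mathcal W}(1+|Z_t|^2)\le Ch$ w.h.p. Together with \eqref{gram}, this gives
\begin{equation}\label{lin}
\sqrt T(\hat f-f^\circ)=\zeta+\zeta_1+\text{negligible},\qquad \|\zeta_1\|\le Ce\sqrt{Th}\ \text{ w.h.p.}
\end{equation}
In particular, the left side is moderate.

\medskip\noindent\emph{Step 4: the constraints.}
Consider the pairs $(i,j)$ with $0\le j\le\min\{d-1,\max(q_{k,i},q_{k+1,i})\}$. For all other pairs with $j<d$, the $i$-th coordinate of $[f]_j$ vanishes identically. Let $\Lambda_vf$ be the vector, indexed by these pairs, whose $(i,j)$ entry is the $i$-th coordinate of $h^{j+1/2}[f]_j(v)$. Put $\Lambda=\Lambda_r$.

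By \eqref{sup}, $\|\Lambda\|\le T^{o(1)}$ and $\|\Lambda_v-\Lambda\|\le T^{o(1)}b/h$. The monomials $\pm h^{-j-1/2}(u-r)^j/j!$, placed in coordinate $i$ on the side of larger degree, give a right inverse of $\Lambda$ of bounded norm. Thus $\Omega=\Lambda\Lambda^*$ has its eigenvalues in $[c,T^{o(1)}]$. Let $\hat\Omega_v$ be the product of $\Lambda_v$ and its adjoint for $\langle\cdot,\cdot\rangle_T$. By \eqref{gram}, $\hat\Omega_v-\Omega$ and $\hat\Omega_v^{-1}-\Omega^{-1}$ are negligible. Since $Q(f)=Q(\hat f)+\|f-\hat f\|_T^2$, the estimate $\hat r$ minimizes
\[
J=T(\Lambda_v\hat f)'\hat\Omega_v^{-1}(\Lambda_v\hat f).
\]

Let $\bar\Delta$ have the entry $\Delta_i$ at $(i,d-1)$ and zeros elsewhere. By the condition on the degrees, $|\bar\Delta|=|\Delta|\ge1/L$. Introduce the variable $x=\sqrt Th^{d-1/2}(v-r)$. Since $[f^\circ]_j(r)=0$ for $j<d$, Taylor's formula and \eqref{dth} give
\[
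|\sqrt T\Lambda_vf^\circ-x\bar\Delta|\le C|x|(T^{-c}+b/h).
\]
Put $y=\Lambda(\zeta+\zeta_1)$, which is moderate, and $J_0(x)=(x\bar\Delta+y)'\Omega^{-1}(x\bar\Delta+y)$. By \eqref{lin}, there is a negligible $\varepsilon$ such that
\[
|J(x)-J_0(x)|\le\varepsilon(1+x^2+|y|^2)
\]
on the whole search interval.

Put $\iota=\bar\Delta'\Omega^{-1}\bar\Delta\in[T^{-o(1)},C]$ and $x_0=-\bar\Delta'\Omega^{-1}y/\iota$. Then $J_0(x)=J_0(x_0)+\iota(x-x_0)^2$. The point $x_0$ is moderate, while the search interval contains all $|x|\le\sqrt Tb^{d+1/2}/2$, and this bound grows as a positive power of $T$. So $x_0$ is admissible w.h.p., and the minimizer $\hat x$ of $J$ satisfies
\[
\iota(\hat x-x_0)^2\le\varepsilon\{2+2(\hat x-x_0)^2+3x_0^2+2|y|^2\}.
\]
Hence $\hat x-x_0$ is negligible.

The minimum defining $\cI$ is attained at $\psi=h^{d-1/2}\Lambda^*\Omega^{-1}\bar\Delta$, and $\cI=h^{2d-1}\iota$. With $g=\psi/\|\psi\|$, we have $\sqrt\iota\,x_0=-\langle g,\zeta+\zeta_1\rangle$. Consequently,
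\begin{equation}\label{exp}
(T\cI)^{1/2}(\hat r-r)=-M(g)-\langle g,\zeta_1\rangle+\text{negligible}.
\end{equation}
By \eqref{sup} and \eqref{lin}, $[\hat f-f^\circ]_d(v)$ is a moderate multiple of $T^{-1/2}h^{-d-1/2}\le T^{-c}$. By \eqref{dth}, $\hat\Delta-\Delta$ is then negligible. The formula $\cI=h^{2d-1}\bar\Delta'\Omega^{-1}\bar\Delta$ also gives $\hat\cI$ when $\Delta$ and $\Omega$ are replaced by $\hat\Delta$ and $\hat\Omega_{\hat r}$. Therefore $\hat\cI/\cI-1$ is negligible, and \eqref{exp} holds with $\hat\cI$ as well.

\medskip\noindent\emph{Step 5: normal approximation.}
For square-integrable martingale differences $m_t$, Theorem 1 of Haeusler (1988) gives
\[
\sup_x\Big|\PP\Big(\sum_tm_t\le x\Big)-\Phi(x)\Big|\le C\Big\{\sum_t\E m_t^4+\E\Big|\sum_t\E(m_t^2|\mathcal F_{t-1})-1\Big|^2\Big\}^{1/5}.
\]
Take $m_t=-T^{-1/2}g_t'U_t$, for any non-random $g\in V$ with $\|g\|=1$. By \eqref{sup}, the first sum in braces is at most $T^{o(1)}/(Th)$. The sum of conditional variances is
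\[
\frac1T\sum_{t/T\in B}\sigma_t^{-2}\big\{(Z_t'g_t^\phi)^2+w\,\E(\epsilon_1^3)\,g_t^\sigma Z_t'g_t^\phi+w(g_t^\sigma)^2\big\}.
\]
By Lemma \ref{l1}, as in Step 2, this is within $T^{o(1)}(Th)^{-1/2}$ of $1$ in $L^2$. So $-M(g)$ is within $CT^{-c}$ of $N(0,1)$ in Kolmogorov distance.

The variable $M(g)$ in \eqref{exp} does not depend on $(\tilde\tau_1,\dots,\tilde\tau_m)$. All claims now follow from \eqref{lin}, \eqref{exp} and the boundedness of the normal density.
\end{proof}

\subsection{Evaluation of the Information}

\begin{lemma}\label{l3}
Let $h=1$ and $d=d_k\ge1$, and let $\lambda_\pm$ be the lengths of the segments adjacent to $r=r_k$. Let all degrees on these segments equal $q_-$ and $q_+$, respectively, where $q_\pm\to\infty$. Put $K_\pm=q_\pm^2/\lambda_\pm$ and $K=K_-+K_+$. Let $\psi_0$ minimize $\int_B\psi_0^2$ among pairs of scalar polynomials of these degrees with $[\psi_0]_j(r)=1_{\{j=d-1\}}$ for $j<d$. Then, uniformly over $\cH(s,L)$,
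\[
\int_B\psi_0^2\sim\kappa_dK^{1-2d},\qquad
\int_B|u-r|\psi_0^2=o\Big(\int_B\psi_0^2\Big),\qquad
\cI_k\sim\kappa_dK^{1-2d}\Delta_k'\bI(r)\Delta_k .
\]
\end{lemma}

\begin{proof}
Consider the $l$-th orthonormal Legendre polynomial on an interval of length $\lambda$. For $l\ge j$, its $j$-th derivative at the right end is
\[
\Big(\frac{2l+1}\lambda\Big)^{1/2}\frac{(l+j)!}{\lambda^jj!\,(l-j)!}\ \sim\ \Big(\frac{2l}\lambda\Big)^{1/2}\frac{(l^2/\lambda)^j}{j!}\qquad(l\to\infty).
\]
At the left end there is an additional factor $(-1)^{l+j}$. Let $\varrho_j$ be the pair representing the functional $f\mapsto[f]_j(r)$ in $L^2(B)$. Summing over $l$ on both sides gives, for $0\le i,j<d$,
\begin{align*}
H_{ij}=\int_B\varrho_i\varrho_j
&=\frac{K_-^{i+j+1}+(-1)^{i+j}K_+^{i+j+1}}{(i+j+1)\,i!\,j!}+o(K^{i+j+1})\\
&=\int_{-K_+}^{K_-}\frac{x^i}{i!}\,\frac{x^j}{j!}\,dx+o(K^{i+j+1}).
\end{align*}
Thus the Gram matrix of the $K^{-j-1/2}\varrho_j$ is, up to $o(1)$, that of the functions $x^j/j!$ on an interval of length one containing $0$. Its eigenvalues lie in $[c,C]$.

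The minimizer $\psi_0$ is a linear combination of the $\varrho_j$, and $\int_B\psi_0^2=(H^{-1})_{d-1,d-1}$. The last diagonal entry of an inverse Gram matrix is the reciprocal squared distance of the last vector from the span of the others. On an interval of length $K$, the least squared norm of a monic polynomial of degree $d-1$ is that of the monic Legendre polynomial, namely
\[
\frac{K^{2d-1}\{(d-1)!\}^4}{(2d-1)\{(2d-2)!\}^2}.
\]
Dividing by $\{(d-1)!\}^2$ and inverting proves the first claim.

For the second claim, map either segment onto $[-1,1]$ with $r\mapsto1$. Then $\varrho_j$ becomes a multiple of $\varrho=\sum_{l\le q}c_l\pi_l$. Here $q=q_\pm$, the $\pi_l$ are the orthonormal Legendre polynomials, and $c_l=\pi_l^{(j)}(1)$ is nonnegative and nondecreasing in $l$. The three-term recurrence gives $\int x\pi_{l-1}\pi_l=l(4l^2-1)^{-1/2}\ge1/2$, and $\int x\pi_i\pi_l=0$ unless $|i-l|=1$. Hence
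\[
\int_{-1}^1(1-x)\varrho^2\le\sum_{l=0}^qc_l^2-\sum_{l=1}^qc_{l-1}c_l\le c_q^2\le\frac Cq\int_{-1}^1\varrho^2 .
\]
The normalized Gram matrix is well conditioned, so this bound transfers to $\psi_0$ by the Cauchy--Schwarz inequality.

For the third claim, write $\Delta=\Delta_k$. Since $d\ge1$, $\bI$ is Lipschitz on all of $B$. The pair $\Delta\psi_0$ is feasible for $\cI_k$, so the second claim gives $\cI_k\le(1+o(1))\Delta'\bI(r)\Delta\int_B\psi_0^2$. Conversely, let $f$ be feasible. Each coordinate of $f-\Delta\psi_0$ is orthogonal to all $\varrho_j$, and so to $\psi_0$. Therefore
\[
\Delta'\bI(r)\Delta\int_B\psi_0^2=\int_B\psi_0\,\Delta'\bI(r)f
\le\|f\|\Big(\int_B\psi_0^2(u)\,\Delta'\bI(r)\bI(u)^{-1}\bI(r)\Delta\,du\Big)^{1/2}.
\]
By the second claim, the last integral is $(1+o(1))\Delta'\bI(r)\Delta\int_B\psi_0^2$. This gives the matching lower bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t4}]
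(a) By Lemma \ref{l2}, the left side of \eqref{select} is at most $CT^{-1/12}$ if the coordinate curve is a polynomial of degree at most $q$. Otherwise it converges to a positive limit. So, with probability tending to one, simple curves receive their true degrees and all others receive $\bar q_T$. These non-random degrees satisfy the degree condition of Theorem \ref{t3}.

Represent the simple curves exactly, and approximate the others as in \eqref{approx} with $q=\bar q_T$. Where necessary, restore the constraints at $r_k$ by adding a polynomial of degree below $d$ on a side of degree $\bar q_T$. By \eqref{simul}, $e_k\le C\bar q_T^{\,C}\exp(-c\bar q_T^{\,\gamma})=o(T^{-1/2})$, and Theorem \ref{t3} gives the coverage.

If coordinate $i$ is simple on both sides, \eqref{markov} applied to that coordinate gives $|\Delta_{k,i}|\le C\|f\|$ for every $f$ feasible for $\cI_k$. Thus $\cI_k\ge c\Delta_{k,i}^2$, which gives the root-$T$ rate. If all coordinates are simple, $\cI_k$ does not depend on $T$, and the normal limit follows.

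(b) The same construction gives $e_k\sqrt T\le C(\log T)^C\exp(-\sqrt{\log T}/2)\to0$, uniformly over the class. By Lemma \ref{l3}, $T\cI_k\omega_{k,T}^2\to1$ uniformly. Apply Theorem \ref{t3}.

(c) The one-sided Taylor polynomials of degree $\lceil s\rceil-1$ satisfy the constraints, so $e_k\le Ch^s$. The degrees are fixed, so \eqref{markov} gives $\cI_k\ge ch^{2d-1}$. Both claims follow from Theorem \ref{t3}.
\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}[\bf Proof of Theorem \ref{t5}]
(a) We may let the estimator observe $Z_1$. Write $r,d,\Delta$ for the location, order and size of the $k$-th change of $\theta^\circ$. Write $\lambda_\pm,a_\pm$ for the constants of the two adjacent segments. Fix $\varepsilon\in(0,1)$ and put
\[
q_\pm=\big\lfloor(1-\varepsilon)\{\log T/(2a_\pm)\}^{1/\gamma}\big\rfloor .
\]

\medskip\noindent\emph{Step 1: a one-parameter family.}
On each of the two segments, take the approximant $P_{q_\pm}$ of $\theta^\circ$ from \eqref{approx}. Add a Hermite interpolation polynomial $H_\pm$ of degree at most $2D+1$, so that $\bar P_\pm=P_{q_\pm}+H_\pm$ has the same derivatives of orders $0,\dots,D$ as $\theta^\circ$ at both ends of the segment. By \eqref{simul}, $H_\pm\to0$, and $\bar P_\pm\to\theta^\circ$ uniformly together with each derivative. Let $\theta^{[0]}$ be $\theta^\circ$ with these two pieces replaced by $\bar P_\pm$. Compute $\bI$, $U_t$ and $\|\cdot\|$ under $\theta^{[0]}$, with $h=1$.

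Take $\psi_0$ from Lemma \ref{l3}, and define the pair $\psi$ by
\[
\psi_\pm(u)=\Delta\,\psi_{0,\pm}(u)\big[1-\{\pm(u-r)/\lambda_\pm\}^{D+1}\big]^{D+1}.
\]
Then $[\psi]_j(r)=\Delta1_{\{j=d-1\}}$ for $j<d$. The derivatives of $\psi_\pm$ of orders $0,\dots,D$ vanish at the far ends of the segments. By \eqref{markov}, each derivative of fixed order is at most $T^{o(1)}$. The first two claims of Lemma \ref{l3} give
\begin{equation}\label{omegaprime}
\omega'=(\sqrt T\|\psi\|)^{-1}\sim(1-\varepsilon)^{2d-1}\omega_{k,T}(\theta^\circ).
\end{equation}

For fixed $x\in\mathbb R$, put $\delta=x\omega'$. Taylor's formula shows that $|[\bar P-\delta\psi]_j(r+\delta)|\le T^{o(1)}\delta^2$ for $j<d$, since the terms linear in $\delta$ cancel. Choose a polynomial $H_x$ of degree at most $2D+1$ that cancels these $d$ discrepancies when added to the right piece, and whose derivatives of orders $0,\dots,D$ vanish at $r^\circ_{k+1}$. By Hermite interpolation, its coefficients can be taken to be at most $T^{o(1)}\delta^2$. Define
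\[
\theta^{[x]}=\begin{cases}
\bar P_--\delta\psi_-&\text{on }(r^\circ_{k-1},r+\delta],\\
\bar P_+-\delta\psi_++H_x&\text{on }(r+\delta,r^\circ_{k+1}],\\
\theta^\circ&\text{elsewhere.}
\end{cases}
\]
Its $k$-th change is at $r+x\omega'$, with order $d$ and size $\Delta+o(1)$. The other changes keep their locations, orders and sizes.

\medskip\noindent\emph{Step 2: the family lies in $\mathcal N_\eta(\theta^\circ)$.}
By Step 1 and \eqref{extend}, $\theta^{[x]}\in\cH(D+1,3L)$ for large $T$, and the closeness conditions hold. It remains to check \eqref{approx} at each degree $l$ on the two modified segments. We suppress the subscript $\pm$.

For $l\ge q+(D+1)^2$ the error is zero. For $l\le2D$, the original approximant $P_l$ has error at most $L\exp(-al^\gamma)+o(1)$. For the remaining $l$, use $P_{\min(l,q)}+H$, adding $H_x$ on the right segment. By \eqref{approx} and \eqref{extend}, the error is at most
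\[
(2+o(1))L\exp(-al^\gamma)+T^{-1/2+o(1)}.
\]
In this range, $\exp(-al^\gamma)\ge T^{-(1-\varepsilon)^\gamma/2-o(1)}$. So for large $T$ the error is at most $3L\exp(-al^\gamma)$ for every $l$.

\medskip\noindent\emph{Step 3: local asymptotic normality.}
Put $g_t=\theta^{[x]}_t-\theta^{[0]}_t$. For $t/T$ between $r$ and $r+\delta$, we have $|g_t|\le T^{o(1)}|\delta|$, because $\bar P_-(r)=\bar P_+(r)$. For all other $t/T\in B$, we have $|g_t+\delta\psi_t|\le T^{o(1)}\delta^2$. Outside $B$, $g_t=0$. Hence
\[
\sum_{t/T\in B}|g_t+\delta\psi_t|^2\le T^{o(1)}\{(T|\delta|+1)\delta^2+T\delta^4\}\to0 .
\]
It follows that $\max_t|g_t|\to0$ and $\sum_tg_t'\bI(t/T)g_t\to x^2$.

For Gaussian innovations, $U_t=\nabla\ell_t(\theta_t^{[0]})$. So the log-likelihood ratio of $\theta^{[x]}$ to $\theta^{[0]}$ is
\[
\sum_tg_t'U_t+\frac12\sum_tg_t'\nabla^2\ell_t(\theta_t^{[0]})g_t+O\Big(\sum_t|g_t|^3(1+|\bX_t|^2)\Big).
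\]
Under $\theta^{[0]}$, the last term tends to zero in mean. The Hessian is affine in $\bX_t\bX_t'$ with bounded coefficients, and equals $-\bI(t/T)$ when this matrix is replaced by $\Sigma(\theta^{[0]}_t)$. Since $\sum_t|g_t|^4\to0$, Lemma \ref{l1} shows that the middle term tends to $-x^2/2$. The first term is $-xM(\psi/\|\psi\|)+o_p(1)$. By Step 5 of the proof of Theorem \ref{t3}, the log-likelihood ratio is therefore $xN_T-x^2/2+o_p(1)$, where $N_T\xrightarrow{d}N(0,1)$ does not depend on $x$.

\medskip\noindent\emph{Step 4: conclusion.}
For such a family, the H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives, for every estimator and every $z'>0$,
\[
\sup_{\mathcal X\subset\mathbb R\text{ finite}}\ \liminf_{T\to\infty}\ \max_{x\in\mathcal X}\PP_{\theta^{[x]}}\{|\check r_T-r-x\omega'|>z'\omega'\}\ge2\{1-\Phi(z')\}.
\]
Take $z'=z(1-\varepsilon)^{-2d}$. Since $\omega_{k,T}(\theta^{[x]})\sim\omega_{k,T}(\theta^\circ)$, \eqref{omegaprime} gives $z\omega_{k,T}(\theta^{[x]})\le z'\omega'$ for large $T$. So the upper limit in the theorem is at most $2\Phi(z')-1$. Now let $\varepsilon\to0$. Attainment follows from Theorem \ref{t4}(b) applied to $\cA(a,\gamma,3L)$.

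\medskip
(b) Let $h=c_1T^{-1/(2s+1)}$ and $\delta=h^{s-d+1}=o(h)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Take $\phi\equiv0$ and, with $y=u-1/2$,
\[
\sigma^{[0]}(u)=1+\frac{y_+^d}{d!},\qquad
\sigma^{[1]}(u)=\sigma^{[0]}(u)+\chi(y/h)\frac{(y-\delta)_+^d-y_+^d}{d!}.
\]
Both curves are at least $1$. Each has one change of order $d$ and unit size, at $1/2$ and at $1/2+\delta$ respectively. For $y\le\delta$, $\sigma^{[1]}=1$. For $y>\delta$, the added term is $h^s$ times a function of $y/h$ whose derivatives of each order are bounded uniformly in $T$. So both models lie in $\cH(s,L)$ for large $L$.

The observations are independent, and their standard deviations under the two models differ at no more than $Th+1$ times, by at most $Ch^s$. The Kullback--Leibler divergence is thus at most $CTh^{2s+1}\le1/2$ for small $c_1$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence any estimator has error at least $\delta/2$ with probability at least $1/4$ under one of the two models.
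\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Artiles, L. M. and Levit, B. Y. (2003). Adaptive estimation of analytic functions on an interval. \emph{Math. Methods Statist.} 12, 62--94.

Bengs, V. and Holzmann, H. (2019). Adaptive confidence sets for kink estimation. \emph{Electron. J. Stat.} 13, 1523--1579.

Casini, A. and Perron, P. (2024). Change-point analysis of time series with evolutionary spectra. \emph{J. Econometrics} 242. arXiv:2106.02031.

Chen, Y. (2021). Jump or kink: on super-efficiency in segmented linear regression breakpoint estimation. \emph{Biometrika} 108, 215--222.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Ann. Statist.} 25, 1--37.

DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

Feder, P. I. (1975). On asymptotic distribution theory in segmented regression problems: identified case. \emph{Ann. Statist.} 3, 49--83.

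Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. \emph{Ann. Statist.} 34, 350--372.

Haeusler, E. (1988). On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. \emph{Ann. Probab.} 16, 275--299.

Last, M. and Shumway, R. (2008). Detecting abrupt changes in a piecewise locally stationary time series. \emph{J. Multivariate Anal.} 99, 191--214.

M\"uller, H.-G. (1992). Change-points in nonparametric regression analysis. \emph{Ann. Statist.} 20, 737--761.

Ng, W. L., Pan, S. and Yau, C. Y. (2022). Bootstrap inference for multiple change-points in time series. \emph{Econometric Theory} 38, 752--792.

Ng, W. L., Tang, X., Cheung, M. L., Gao, J., Yau, C. Y. and Dette, H. (2026). Inference for multiple change-points in piecewise locally stationary time series. arXiv:2601.07400.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

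Wu, W. and Zhou, Z. (2024). Multiscale jump testing and estimation under complex temporal dynamics. \emph{Bernoulli} 30. arXiv:1909.06307.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

Yau, C. Y. and Zhao, Z. (2016). Inference for multiple change points in time series via likelihood ratio scan statistics. \emph{J. R. Stat. Soc. B} 78, 895--916.

Yu, Y., Chatterjee, S. and Xu, H. (2022). Localising change points in piecewise polynomials of general degrees. \emph{Electron. J. Stat.} 16, 1855--1890.

\endgroup
\end{document}
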